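# Calibration of Sampled Posterior p-Values for Arbitrary Discrepancy Functions: Sharp Bounds under a Wrong Prior and at a Fixed Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The sampled posterior p-value (SPP) compares the data with replicates generated from one posterior draw. It is exactly uniform when the likelihood and the prior are correct. Gosselin (2011) stated that, for compact identifiable models with independent and identically distributed (i.i.d.) observations, it is asymptotically uniform for every discrepancy function continuous in the parameter, even if the data come from another prior or from a fixed parameter.

**Methodology/Principal Findings:** We assume a correct likelihood and a proper prior $\pi$, and allow all measurable discrepancies. Let $K_n$ be the largest Kullback–Leibler divergence of the SPP from uniformity at sample size $n$ when the true prior is $\pi_0$. In every i.i.d. model, $\sum_n K_n/n\le \mathrm{KL}(\pi_0\|\pi)$, and the constant is optimal. Under arbitrary dependence, convergence to uniformity in total variation, uniformly over discrepancies, holds for all $\pi_0\ll\pi$ if and only if the infinite data sequence determines its own law. At a fixed parameter, Gosselin's statement is false. We replace it by two results. First, in every i.i.d. model and for every sequence of discrepancies, the level of the SPP converges to its nominal value in logarithmic average over $n$ at $\pi$-almost every parameter, at a rate that cannot be improved in general. Second, at a regular point of a finite-dimensional i.i.d. model, we find the exact worst-case limiting level. With one parameter it is about 13% for a nominal 5%.

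**Conclusions/Significance:** For i.i.d. data, the SPP tolerates any true prior that is absolutely continuous with respect to $\pi$, with no regularity condition. A guarantee for all discrepancies at a given regular parameter requires a correction, which depends only on the dimension.

## Introduction

A goodness-of-fit p-value can only be interpreted if its distribution under the fitted model is known. The sampled posterior p-value (SPP), introduced by Johnson [1,2] and extended by Gosselin [3], achieves this cheaply. One parameter value is drawn from the posterior, and the observed discrepancy is ranked among replicates simulated from that value. If the data come from the analyst's likelihood and prior, the result is exactly uniform. In contrast, posterior predictive p-values are often conservative even in large samples [4].

The analyst's prior is rarely the one that generated the data. The main theorem of [3] addresses this by asserting asymptotic uniformity under a different prior, including a point mass. Its proof is a sketch, and it gives no rate. One simulation in [3], the variance of a Bernoulli sample with parameter 1/2, did not approach uniformity. The author left open whether this was slow convergence or a limit of the theorem.

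Three questions therefore remain. How large is the error caused by a wrong prior? Which assumptions does the theorem need? And what is true at a fixed parameter? For a correct likelihood and a proper analysis prior $\pi$, we show that:

(i) in every i.i.d. model, the worst-case calibration errors at all sample sizes obey a single inequality, with optimal constant (Theorem 1);

(ii) for true priors $\pi_0\ll\pi$, the hypotheses of [3] can be replaced by one necessary and sufficient condition, and convergence is then in total variation and uniform over discrepancies (Theorem 2);

(iii) in every i.i.d. model, any given sequence of discrepancies is calibrated in logarithmic average at $\pi$-almost every fixed parameter (Theorem 3), and neither ordinary limits nor arithmetic averages can be used instead (Proposition);

(iv) at a regular parameter of a $k$-dimensional i.i.d. model, the worst-case limiting level is an explicit function $\Psi_k(s)$ that exceeds the nominal level $s$ (Theorem 4). The Bernoulli example of [3] attains it, and so disproves the point-mass case of that theorem.

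## Materials and Methods

### Review of earlier results

Johnson [1] treated a chi-squared discrepancy asymptotically. He later proved exact calibration for pivotal discrepancies under the correct prior [2], an approach developed for hierarchical models in [5]. Gosselin [3] removed the pivotal restriction by exchanging the roles of the true parameter and the posterior draw. Our Lemma starts from that exchange. Covington and Miller [6] use it to obtain exactly uniform checks of all the random elements of a model, again when the marginal law of the data is correct. Comparisons with other Bayesian p-values appear in [7,8].

For an incorrect prior, the general statement is the theorem of [3]. It assumes i.i.d. observations, identifiability, a compact parameter space, a discrepancy continuous in the parameter, and an analysis prior that is positive wherever the true prior is.

Guarantees for arbitrary statistics at a fixed parameter are available for other procedures, based on approximate co-sufficient sampling [9]. The closest is that of Bhaduri et al. [10], who condition on $B$ posterior draws. They bound the level error by a prior-approximation term plus a term proportional to $B^{-1/2}$. For $B=1$ their replicates are those of the SPP, and Theorem 4 will show that the error then does not vanish in regular models.

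We borrow several standard ideas:

- tensorization of entropy [11];
- the chain rule for Bayesian predictive divergences [12];
- conditioning on a set to turn an entropy inequality into a tail bound [13,14];
- logarithmic averaging, as in the almost sure central limit theorem [15];
- Doob's martingale argument [16].

### Mathematical setting

The parameter space $\Theta$ and the observation space are standard Borel. Given $\theta$, the sequence $X=(X_1,X_2,\dots)$ has law $P_\theta$, measurable in $\theta$, and $X^n=(X_1,\dots,X_n)$. As in [3], we always assume:

(A1) the data are generated from the likelihood used in the analysis;

(A2) the analysis prior $\pi$ is proper.

Where stated, we also assume:

(A3) the observations are i.i.d. under each $P_\theta$.

We fix a version of the posterior under $\pi$, given by Bayes' formula when the model is dominated. A discrepancy is any real measurable function $d(x^n,\theta)$, and it may change with $n$. Put
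$$u_d(x^n,\theta,\varepsilon)=P_\theta\{d(X^n,\theta)>d(x^n,\theta)\}+\varepsilon\,P_\theta\{d(X^n,\theta)=d(x^n,\theta)\}.$$
Given $X$, draw independently for each $n$ a value $\tilde\theta_n$ from the posterior based on $X^n$ and a uniform variable $\varepsilon_n$. The SPP and its counterpart at the true parameter are
$$p_n=u_d(X^n,\tilde\theta_n,\varepsilon_n),\qquad U_n=u_d(X^n,\theta,\varepsilon_n).$$
Given $\theta$, $U_n$ is exactly uniform on $[0,1]$.

We write $\mathbb P$, $\mathbb P_0$ and $\mathbb P_\theta$ for the joint law when the true parameter is drawn from $\pi$, drawn from $\pi_0$, or fixed at $\theta$. The corresponding expectations are $E$, $E_0$ and $E_\theta$. The posterior is always computed from $\pi$.

Let $Q_{n,d}$ be the law of $p_n$ under $\mathbb P_0$. The worst-case calibration errors are
$$\Delta_n=\sup_d\sup_{B\text{ Borel}}|Q_{n,d}(B)-\mathrm{Unif}(B)|,\qquad K_n=\sup_d\mathrm{KL}(Q_{n,d}\|\mathrm{Unif}).$$
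Finally, let $M^n$ and $M_0^n$ be the laws of $X^n$ under $\mathbb P$ and $\mathbb P_0$. Put $D_n=\mathrm{KL}(M_0^n\|M^n)$ and, when it exists, $L_n=dM_0^n/dM^n$, with $L_0=1$ and $D_0=0$. If $\pi_0\ll\pi$ with density $w$, then $L_n=E[w(\theta)\mid X^n]$.

## Results

### The sampled posterior p-value under a wrong prior

**A likelihood ratio determines the worst case.** The error of the SPP is governed by how much $L_n$ fluctuates once $\theta$ is given.

**Lemma.** *Suppose $M_0^n\ll M^n$. For every discrepancy and every bounded measurable $\xi$,*
$$E_0\,\xi(p_n)=E[L_n\,\xi(U_n)].\tag{1}$$
*Moreover, with $R_n=E|L_n-E_\theta L_n|$,*
$$R_n/4\le\Delta_n\le R_n/2.\tag{2}$$

*Proof.* Under $\mathbb P$, the triples $(X^n,\tilde\theta_n,\varepsilon_n)$ and $(X^n,\theta,\varepsilon_n)$ have the same law. Passing from $\mathbb P$ to $\mathbb P_0$ multiplies the law of the first triple by $L_n(X^n)$. This gives (1).

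Since $U_n$ is uniform given $\theta$,
$$Q_{n,d}(B)-\mathrm{Unif}(B)=E[(L_n-E_\theta L_n)1_B(U_n)].$$
The first factor is centred, so the right side is at most $R_n/2$ in absolute value.

For the lower bound take $d=L_n$, and let $c$ be a $P_\theta$-median of $L_n$. Then $L_n>c$ implies $U_n\le1/2$, and $L_n<c$ implies $U_n\ge1/2$. Hence
$$E_\theta[L_n(1\{U_n\le\tfrac12\}-\tfrac12)]=\tfrac12E_\theta|L_n-c|\ge\tfrac14E_\theta|L_n-E_\theta L_n|.$$
Integrate over $\pi$ and use (1). ∎

**The errors at all sample sizes share one bound.**

**Theorem 1.** *Assume (A3). For all priors $\pi,\pi_0$ and every $N$,*
$$\sum_{n=1}^N\frac{K_n}{n}\le D_N\le\mathrm{KL}(\pi_0\|\pi).\tag{3}$$
*More precisely, $K_n\le n(D_n-D_{n-1})$ whenever $D_n<\infty$. The bound $\mathrm{KL}(\pi_0\|\pi)$ cannot be multiplied by any constant smaller than 1.*

*Proof.* By data processing, $D_n$ is nondecreasing and at most $\mathrm{KL}(\pi_0\|\pi)$. We may assume $D_N<\infty$. Then $(L_n)_{n\le N}$ is a $\mathbb P$-martingale. Each $L_n$ can be chosen symmetric in its arguments, because $M^n$ and $M_0^n$ are exchangeable.

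For $G\ge0$ write $\mathrm{Ent}(G)=E[G\log G]-EG\log EG$. We use three facts from [11, Chapter 4]:

- if $Ee^{V}\le1$, then $E[GV]\le\mathrm{Ent}(G)$;
- under a product measure, $\mathrm{Ent}(G)\le\sum_iE\,\mathrm{Ent}^{(i)}(G)$, where $\mathrm{Ent}^{(i)}$ integrates only the $i$th coordinate;
- $\mathrm{Ent}(G)\le E[G\log(G/c)-G+c]$ for every constant $c>0$.

Let $\xi$ be bounded with $\int_0^1e^{\xi(u)}du\le1$. Then $E_\theta e^{\xi(U_n)}\le1$ for every $\theta$. By (1) and the first fact, applied given $\theta$,
$$\int\xi\,dQ_{n,d}\le E\,\mathrm{Ent}_\theta(L_n).$$
The supremum of the left side over such $\xi$ is $\mathrm{KL}(Q_{n,d}\|\mathrm{Unif})$. Therefore $K_n\le E\,\mathrm{Ent}_\theta(L_n)$.

Given $\theta$, the data have a product law. By the second fact and symmetry,
$$\mathrm{Ent}_\theta(L_n)\le n\,E_\theta\mathrm{Ent}_\theta^{(n)}(L_n).$$
Apply the third fact with $c=L_{n-1}$, which does not depend on $X_n$. On $\{L_{n-1}=0\}$ we have $L_n=0$ almost surely, so this event contributes nothing. Thus
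$$K_n\le n\,E[L_n\log(L_n/L_{n-1})-L_n+L_{n-1}]=n(D_n-D_{n-1}).$$
The equality uses $E[L_n\log L_{n-1}]=E[L_{n-1}\log L_{n-1}]$. Dividing by $n$ and summing proves (3).

For optimality, take $X_i\sim N(\theta,\sigma^2)$, $\pi=N(0,1)$, $\pi_0=N(\mu,1)$ with $\mu\ne0$, and $d=\bar x$. Put $t=n/\sigma^2$, and let $\Phi$ be the standard normal distribution function. The posterior is $N(t\bar X/(1+t),1/(1+t))$, and $p_n=\Phi(-\sqrt t(\bar X-\tilde\theta_n))$. Under $\mathbb P_0$,
$$\sqrt t(\bar X-\tilde\theta_n)\sim N\big(\mu\sqrt t/(1+t),\,1\big).$$
Consequently
$$\sum_{n\ge1}\frac{K_n}{n}\ge\frac{\mu^2}{2}\sum_{n\ge1}\frac{\sigma^{-2}}{(1+n\sigma^{-2})^2}.$$
As $\sigma\to\infty$, the right side tends to $\mu^2/2=\mathrm{KL}(\pi_0\|\pi)$. ∎

**Asymptotic uniformity has a necessary and sufficient condition.** We now allow arbitrary dependence. Say that *the data determine their law* if there is a measurable map $T$ with $T(X)=P_\theta$, $\mathbb P$-almost surely.

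This holds in every i.i.d. model and every stationary ergodic model, identifiable or not, since long-run frequencies recover the finite-dimensional distributions. It also holds whenever $\theta$ has a consistent estimator.

**Theorem 2.** *We have $\Delta_n\to0$ for every $\pi_0\ll\pi$ if and only if the data determine their law. In any model, if $w=d\pi_0/d\pi$ is square integrable under $\pi$, then*
$$\Delta_n^2\le\tfrac14\,E\,\mathrm{Var}(w(\theta)\mid X^n).\tag{4}$$

In particular, $\Delta_n=O(n^{-1/2})$ if $w$ is Lipschitz and some estimator of $\theta$ has mean squared error $O(1/n)$ under $\mathbb P$.

*Proof.* The martingale $L_n$ converges in $L^1(\mathbb P)$ to $L_\infty=E[w(\theta)\mid X]$. Hence $R_n\to E|L_\infty-E_\theta L_\infty|$. By (2), $\Delta_n\to0$ exactly when $L_\infty$ is almost surely a function of $\theta$.

Suppose the data determine their law, and let $\mathcal G$ be the $\sigma$-field generated by the random measure $P_\theta$. The conditional law of $X$ given $\theta$ is $\mathcal G$-measurable, so $X$ and $\theta$ are independent given $\mathcal G$. Also $\mathcal G\subset\sigma(X)$ up to null sets. Thus
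$$L_\infty=E[w(\theta)\mid X,\mathcal G]=E[w(\theta)\mid\mathcal G],$$
which is a function of $\theta$.

Conversely, suppose $\Delta_n\to0$ for all $\pi_0\ll\pi$. Take $\pi_0=\pi(\cdot\mid A)$, with $A$ ranging over the sets of positive mass in a countable generating algebra. Each $\mathbb P(\theta\in A\mid X)$ is then almost surely a function of $\theta$. So the $\sigma$-field $\mathcal H$ generated by the posterior given $X$ lies in $\sigma(\theta)$ up to null sets. The conditional law of $\theta$ given $X$ is $\mathcal H$-measurable, so $X$ and $\theta$ are independent given $\mathcal H$. Therefore
$$P_\theta=\mathrm{law}(X\mid\theta,\mathcal H)=\mathrm{law}(X\mid\mathcal H),$$
which is a measurable function of $X$.

Finally, $R_n^2\le E\,\mathrm{Var}_\theta(L_n)\le E(L_n-w(\theta))^2$. With (2), this gives (4). ∎

### The sampled posterior p-value at a fixed parameter

**Almost every parameter is calibrated in logarithmic average.** Fix a sequence of discrepancies $(d_n)$ and a level $s\in(0,1)$. Write
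$$\alpha_n(\theta)=\mathbb P_\theta(p_n\le s),\qquad H_N=\sum_{n\le N}\frac1n,\qquad\bar\alpha_N(\theta)=\frac1{H_N}\sum_{n\le N}\frac{\alpha_n(\theta)}{n}.$$
Let $\mathrm{kl}(a\|s)$ be the divergence between the Bernoulli laws with means $a$ and $s$.

**Theorem 3.** *Assume (A3).*

*(a) For every $N$ and every $a\in(s,1]$,*
$$\pi\{\theta:\bar\alpha_N(\theta)\ge a\}\le e^{-H_N\,\mathrm{kl}(a\|s)}\le N^{-2(a-s)^2}.$$
*The same bounds hold for $\pi\{\bar\alpha_N\le a\}$ when $a\in[0,s)$.*

*(b) For $\pi$-almost every $\theta$,*
$$\bar\alpha_N(\theta)-s=O\Big(\sqrt{\log\log H_N/H_N}\Big).$$
*Outside a single $\pi$-null set, $\bar\alpha_N(\theta)\to s$ for all $s$ simultaneously.*

*(c) Suppose each $d_n$ is invariant under permutations of the observations. Then, for $\pi$-almost every $\theta$, $\mathbb P_\theta$-almost surely,*
$$\frac1{H_N}\sum_{n\le N}\frac{1\{p_n\le s\}}{n}\to s\quad\text{for all }s\in(0,1).$$

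The first bound in (a) has the form of Chernoff's bound for $H_N$ independent uniform p-values. Part (b) implies that, for almost every $\theta$, the only possible limit law of $p_n$ is the uniform one.

*Proof of (a).* Let $A$ be the set in question, and suppose $\pi(A)>0$. Take $\pi_0=\pi(\cdot\mid A)$, so that $\mathrm{KL}(\pi_0\|\pi)=-\log\pi(A)$. Put $a_n=\int\alpha_n\,d\pi_0=\mathbb P_0(p_n\le s)$. Data processing gives $\mathrm{kl}(a_n\|s)\le K_n$.

The weighted mean $H_N^{-1}\sum_{n\le N}a_n/n=\int\bar\alpha_N\,d\pi_0$ is at least $a$ in the first case and at most $a$ in the second. By convexity and (3),
$$H_N\,\mathrm{kl}(a\|s)\le\sum_{n\le N}\frac{\mathrm{kl}(a_n\|s)}{n}\le-\log\pi(A).$$
The second bound follows from $\mathrm{kl}(a\|s)\ge2(a-s)^2$ and $H_N\ge\log N$.

*Proof of (b).* The argument just given applies to any finite set $J$ of sample sizes. With $S_J=\sum_{n\in J}(\alpha_n-s)/n$ and weight $H_J=\sum_{n\in J}1/n$, it gives
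$$\pi\{|S_J|\ge y\}\le2\exp(-2y^2/H_J).\tag{5}$$
Split the integers into blocks $\{n:j-1<H_n\le j\}$, $j\ge1$, and fix $m\ge2$. For $0\le l\le m$, group the first $2^m$ blocks into $2^{m-l}$ consecutive runs of $2^l$ blocks. Each such run has weight at most $2^{l+1}$.

Put $y_l^2=2^{l+1}(\log m+m-l)$. By (5), the prior probability that $|S_J|\ge y_l$ for some $l$ and some run $J$ of length $2^l$ is at most
$$\sum_{l=0}^m2^{m-l}\cdot2m^{-2}e^{-2(m-l)}\le3m^{-2}.$$
By the Borel–Cantelli lemma, for almost every $\theta$ this happens for only finitely many $m$.

If $2^{m-1}<H_N\le2^m$, then $\{1,\dots,N\}$ is a disjoint union of at most one run of each length and part of one block. For large $m$, therefore,
$$H_N|\bar\alpha_N-s|\le2+\sum_{l=0}^my_l=O\big(\sqrt{2^m\log m}\big),$$
which is the stated rate. Convergence for all $s$ follows from convergence for rational $s$ and monotonicity.

*Proof of (c).* Put $\psi_n=1\{p_n\le s\}-s$. For $m<n$, let $g(X^m)=E[\psi_m\mid X]$. Conditional independence of the draws, followed by the exchange of $\tilde\theta_n$ and $\theta$, gives
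$$E[\psi_m\psi_n]=E[g(X^m)(1\{U_n\le s\}-s)].$$
Given $\theta$, the second factor is centred, is symmetric in $X^n$, and has variance at most $1/4$. We may thus replace $g$ by its average $\bar g$ over permutations of $X^n$.

This average is a U-statistic of order $m$, so $\mathrm{Var}_\theta(\bar g)\le(m/n)\mathrm{Var}_\theta(g)\le m/(4n)$ by [17]. The Cauchy–Schwarz inequality yields $|E\psi_m\psi_n|\le\frac14\sqrt{m/n}$, which also holds for $m=n$. Hence
$$E\Big(\sum_{n\le N}\frac{\psi_n}n\Big)^2\le\frac12\sum_{n\le N}n^{-3/2}\sum_{m\le n}m^{-1/2}\le H_N.$$
Let $N_j$ be the first integer with $H_{N_j}\ge j^2$. By the Chebyshev inequality and the Borel–Cantelli lemma, $H_N^{-1}\sum_{n\le N}\psi_n/n\to0$ almost surely along $(N_j)$. Since $|\psi_n|\le1$ and $H_{N_{j+1}}/H_{N_j}\to1$, this holds along all $N$. Rational $s$, monotonicity and Fubini's theorem finish the proof. ∎

**Ordinary limits and arithmetic averages can fail everywhere.**

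**Proposition.** *Let $X_i\sim N(\theta,1)$, $\pi=N(0,1)$ and $s=1/2$. There are discrepancies $d_n$, smooth in both arguments, with the following properties.*

*(a) At no $\theta$ does $\alpha_n(\theta)$ or $N^{-1}\sum_{n\le N}\alpha_n(\theta)$ converge to $1/2$.*

*(b) For almost every $\theta$, $\limsup_N|\bar\alpha_N(\theta)-\frac12|\sqrt{H_N/\log\log H_N}>0$.*

*Proof.* Take $d_n=0$ for $n<4$. For $4^j\le n<4^{j+1}$ with $j\ge1$, put
$$d_n(x^n,\theta)=(\bar x-\theta)\{\sin(2^j\theta)-V\},\qquad V=2\Phi\big((x_1-x_2)/\sqrt2\big)-1.$$
Under $P_\theta$, $V$ is uniform on $[-1,1]$ and independent of $\bar X$. The law of $d_n(X^n,\theta)$ is thus symmetric and continuous, with zero in its support. So $p_n\le1/2$ exactly when $d_n(X^n,\tilde\theta_n)\ge0$. Averaging over $V$,
$$\alpha_n(\theta)=\tfrac12+\tfrac12E_\theta[\operatorname{sgn}(\bar X-\tilde\theta_n)\sin(2^j\tilde\theta_n)].$$
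Write $\bar X=\theta+Z/\sqrt n$ and $\tilde\theta_n=n\bar X/(n+1)+W/\sqrt{n+1}$, with $Z,W$ independent standard normal. Put $a=2^j/\sqrt n\in(1/2,1]$.

For fixed $\theta$, the sign above differs from $-\operatorname{sgn}W$ with probability $O(n^{-1/2})$. Also, $2^j\tilde\theta_n$ differs from $2^j\theta+a(Z+W)$ by $O(n^{-1/2})$ in $L^1$. It follows that
$$\alpha_n(\theta)=\tfrac12-b(a)\cos(2^j\theta)+O(n^{-1/2}),\qquad b(a)=\tfrac12e^{-a^2/2}E\sin(a|W|).$$
The smooth function $b$ is positive on $[1/2,1]$, because $E\sin(a|W|)\ge a\sqrt{2/\pi}\,(1-a^2/3)$.

If the arithmetic means tended to $1/2$, so would the means over $4^j\le n<4^{j+1}$. This would force $\cos(2^j\theta)\to0$, contradicting $\cos2y=2\cos^2y-1$. Part (a) follows.

For (b), summing over these ranges gives
$$\sum_{n<4^{m+1}}\frac{\alpha_n(\theta)-1/2}{n}=-C\sum_{j=1}^m\cos(2^j\theta)+O(1),\qquad C=\int_1^4b(v^{-1/2})\frac{dv}v>0.$$
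The law of the iterated logarithm for lacunary series [18] states that
$$\limsup_m\,(m\log\log m)^{-1/2}\sum_{j\le m}\cos(2^j\theta)=1$$
almost everywhere. Since $H_{4^{m+1}}\sim m\log4$, part (b) follows. ∎

**In regular models the worst case depends only on the dimension.** Theorem 3 allows an exceptional set of parameters. To describe a given parameter $\theta_0$, we use the usual Bernstein–von Mises conditions:

(A4) The model is dominated and $\theta_0$ is interior to $\Theta\subset\mathbb R^k$. The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular information $I$. Near $\theta_0$, the prior has a continuous positive density. For each $\delta>0$, there are uniformly consistent tests of $\theta_0$ against $|\theta-\theta_0|\ge\delta$.

Let $Z,W$ be independent $N(0,\mathrm{Id}_k)$ vectors, and let $\varphi$ be their density. Define
$$F(r,h)=\int_{|z|\le r}\varphi(z-h)\,dz,\qquad Y=F(|Z|,Z+W),\qquad\Psi_k(s)=\Pr(Y\le s).$$
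Put $Z_n=n^{-1/2}I^{-1/2}\sum_{i\le n}\dot\ell(X_i)$.

**Theorem 4.** *Assume (A3) and (A4). For every $s\in(0,1)$,*
$$\lim_{n\to\infty}\ \sup_d\ \mathbb P_{\theta_0}(p_n\le s)=\Psi_k(s)>s.$$
*The test statistic $d_n=-|Z_n|$ attains this limit for all $s$. As $s\to0$,*
$$\Psi_k(s)\sim\frac{s\,(\log(1/s))^{k/2}}{\Gamma(1+k/2)}.$$

*Proof.* Put $\theta_n(h)=\theta_0+n^{-1/2}I^{-1/2}h$, and define $\eta_n$ by $\tilde\theta_n=\theta_n(\eta_n)$. We use three consequences of (A4) [19, Theorems 7.2 and 10.1, Example 6.7].

- The total variation distance between the law of $\eta_n$ given $X^n$ and $N(Z_n,\mathrm{Id}_k)$ tends to zero in $\mathbb P_{\theta_0}$-probability.
- Let $\Lambda_n(h)$ be the likelihood ratio of $\theta_n(h)$ to $\theta_0$. Under $\theta_0$, $(Z_n,\Lambda_n(h))$ converges in law to $(Z,\varphi(Z-h)/\varphi(Z))$.
- If $h_n\to h$, then $Z_n$ converges in law to $N(h,\mathrm{Id}_k)$ under $\theta_n(h_n)$.

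*The limit function.* Let $r(h)$ solve $F(r(h),h)=s$. The pair $(Z,Z+W)$ has density $\varphi(z)\varphi(z-h)$, so
$$\Psi_k(s)=\int\beta(h)\,dh,\qquad\beta(h)=\int_{|z|\le r(h)}\varphi(z)\varphi(z-h)\,dz.$$
Let $q(h)=\int\varphi(z)\varphi(z-h)\,dz$, a probability density. As $\varphi$ decreases strictly with $|z|$, we have $\beta(h)>s\,q(h)$. Hence $\Psi_k(s)>s$. The formula also shows that $\Psi_k$ is continuous and strictly increasing.

*Upper bound.* Take any sequence $(d_n)$. Let $\chi_n(x^n,h)$ be the probability, over $\varepsilon$, that $u_{d_n}(x^n,\theta_n(h),\varepsilon)\le s$. Set it to zero if $\theta_n(h)\notin\Theta$. By the first fact,
$$\alpha_n(\theta_0)=\int\beta_n(h)\,dh+o(1),\qquad\beta_n(h)=E_{\theta_0}[\varphi(h-Z_n)\chi_n(X^n,h)].$$
For fixed $h$ and large $n$, $E_{\theta_0}[\Lambda_n(h)\chi_n]\le E_{\theta_n(h)}\chi_n=s$. Thus, for any $\lambda\ge0$,
$$\beta_n(h)\le\lambda s+E_{\theta_0}\big(\varphi(h-Z_n)-\lambda\Lambda_n(h)\big)_+.$$
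The integrand is a bounded continuous function of $(Z_n,\Lambda_n(h))$. By the second fact, the right side tends to
$$\lambda s+\int(\varphi(z)-\lambda)_+\,\varphi(z-h)\,dz.$$
When $\lambda$ is the value of $\varphi$ on the sphere of radius $r(h)$, this equals $\beta(h)$. So $\limsup_n\beta_n(h)\le\beta(h)$.

Now $\beta_n\le q_n$, where $q_n(h)=E_{\theta_0}\varphi(h-Z_n)$ is a probability density converging pointwise to $q$. Fatou's lemma applied to $q_n-\beta_n$ gives $\limsup_n\alpha_n(\theta_0)\le\Psi_k(s)$. The sequence $(d_n)$ was arbitrary, so this also bounds the supremum over $d$.

*Attainment.* For $d_n=-|Z_n|$, the SPP lies between $P_{\theta_n(h)}(|Z_n|<r)$ and $P_{\theta_n(h)}(|Z_n|\le r)$, evaluated at the observed $(r,h)=(|Z_n|,\eta_n)$. By the third fact, both probabilities tend to $F(r,h)$ along any sequence $(r_n,h_n)\to(r,h)$. By the first two facts, $(Z_n,\eta_n)$ converges in law to $(Z,Z+W)$. The extended continuous mapping theorem shows that $p_n$ converges in law to $Y$.

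*Small levels.* Put $\rho=\sqrt{2\log(1/s)}$. For every $h$, $\beta(h)\le s\varphi(0)$. For $|h|=\rho+y$ with $y>0$, splitting the integral at $|z|=y/2$ gives
$$\beta(h)\le\varphi(0)\big\{se^{-y^2/8}+e^{-(\rho+y/2)^2/2}\big\}\le2s\varphi(0)e^{-y^2/8}.$$
Thus $\Psi_k(s)\le s\varphi(0)v_\rho+O(s\rho^{k-1})$, where $v_\rho$ is the volume of the ball of radius $\rho$.

Conversely, fix $\delta\in(0,1)$. For small $s$ and all $|h|\le(1-\delta)\rho$,
$$F(\delta,h)\ge v_\delta\,\varphi(0)\,e^{-(|h|+\delta)^2/2}\ge s.$$
Then $r(h)\le\delta$, and so $\beta(h)\ge s\varphi(0)e^{-\delta^2/2}$. Integrate over these $h$ and let $\delta\to0$. It remains to note that $\varphi(0)v_\rho=(\log(1/s))^{k/2}/\Gamma(1+k/2)$. ∎

**The Bernoulli variance is an extremal statistic.** Take the Bernoulli model on $\Theta=[0,1]$, with a Beta prior and $\theta_0=1/2$. Here $Z_n=2\sqrt n(\bar X-1/2)$, and the sample variance is proportional to
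$$\bar X(1-\bar X)=\frac14-\frac{Z_n^2}{4n}.$$
It therefore gives the same SPP as $-|Z_n|$. So does the centred variance of [3], since subtracting a function of $\theta$ leaves $u_d$ unchanged. By Theorem 4, both p-values converge in law to
$$Y=|\Phi(W+2Z)-\Phi(W)|,$$
which is not uniform. Conditioning on $\Phi(W)=v$ gives
$$\Psi_1(s)=s+\int_0^{1-s}\Big[2\Phi\Big(\frac{\Phi^{-1}(v+s)-\Phi^{-1}(v)}2\Big)-1\Big]dv,$$
which is about $0.13$ at $s=0.05$.

This model is i.i.d., identifiable and compact. The prior density is positive at $\theta_0$, and the discrepancy is continuous in $\theta$. The point-mass case of the theorem in [3] is therefore false, and the anomaly reported there persists in the limit.

## Discussion

### Synthesis of the results

For $\pi_0\ll\pi$, Theorem 2 proves the theorem of [3] in a stronger form. Compactness, identifiability, finite dimension and continuity of the discrepancy are not needed, and the i.i.d. assumption gives way to a necessary and sufficient condition. For i.i.d. data, Theorem 1 adds a finite-sample bound with optimal constant.

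For a point mass, the sketch in [3] replaces $\tilde\theta_n$ by $\theta_0$ on the grounds of posterior consistency. This step is not valid: in a regular model, a parameter change of order $n^{-1/2}$ still changes the law of the whole sample. Theorems 3 and 4 describe what holds instead.

### The merits of the SPP relative to conditional methods

The methods of [9,10] aim at approximately nominal level at a given parameter for any statistic. They require sampling from a conditional law of the data. The SPP needs one posterior draw and ordinary simulation from the likelihood. In regular i.i.d. models, Theorem 4 gives the exact worst-case price of this simplicity. For small $s$, the level is inflated by a factor of order $(\log(1/s))^{k/2}$.

### Notes on how to apply the results

If the parameter can be regarded as drawn from a law with a density relative to $\pi$, and the data determine their law, no asymptotic correction is needed. This holds even for discrepancies that change with $n$.

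If a guarantee is wanted at every parameter satisfying (A4), for an unrestricted discrepancy and i.i.d. data, one can report $\Psi_k(p_n)$. Theorem 4 gives
$$\limsup_n\ \sup_d\ \mathbb P_{\theta_0}\{\Psi_k(p_n)\le s\}\le s,$$
with equality for $-|Z_n|$. The function $\Psi_k$ can be tabulated once for each dimension. The correction is conservative for discrepancies that are already calibrated, such as Johnson's chi-squared statistic [1].

### Final remarks

Theorem 3 concerns averages over sample sizes, and its null set depends on the chosen discrepancies. It does not certify a single analysis at a single parameter, and the Proposition shows that convergence without averaging cannot be obtained in this generality. Theorem 4 is pointwise in $\theta_0$ and is limited to regular models. All the results assume exact posterior draws and a correct likelihood. They concern calibration, and make no claim about power.
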